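\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sy}{\mathsf{y}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ent}{Ent}

\title{Exact Large Deviations of Regularized Linear Classifiers\\ Trained on Corrupted Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp asymptotics describe the generalization error of a regularized linear classifier on a typical training set. We determine how likely every other value of the error is. The data come from an isotropic Gaussian Mixture Model (GMM) with mislabeled points, and the dimension is proportional to the sample size $n$. We prove that the generalization error obeys a full large deviation principle at speed $n$, with a rate function given by a finite-dimensional optimization. The regularizer is separable and convex. It need not be smooth or strongly convex, and the loss need not be quadratic. The rate function has a unique zero, which for the square loss is the error predicted by Akhtiamov, Ghane and Hassibi. For ridge regression at small noise we reduce the rate to a minimization over one scalar. For $\ell_1$ regularization we obtain the joint large deviations of the error and the sparsity.
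\end{abstract}

\section{INTRODUCTION}

A classifier is usually trained once, on one sample. A formula for its limiting error says what to expect, but it does not say how often training will produce something much worse. In high dimension such failures are exponentially rare, and their exponent measures how reliable the method is. This paper computes that exponent for regularized linear classification with corrupted labels. The upper and lower bounds match, and they cover deviations of every size.

\section{RELATED WORKS AND OUR CONTRIBUTION}

Our starting point is the master theorem of Akhtiamov, Ghane and Hassibi \cite[Theorem 2]{AGH}. It uses the Convex Gaussian Min-Max Theorem (CGMT) \cite{TAH} to find the typical error of least squares with a separable convex regularizer, on a two-class GMM with corrupted labels. Typical errors are also known for other losses \cite{Mig,Lou}, unequal covariances \cite{ABGVH}, several classes \cite{Lou,GAH,GMH} and non-Gaussian mixtures \cite{GAH2}. Quantitative versions of the CGMT analysis bound deviation probabilities from above \cite{MM,CMW}, without identifying their exponent. Zhu and Lu \cite{ZL} study tails of the risk of ridge and ridgeless regression through the sample spectrum, at speeds $n^2$ and $n\log n$.

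The closest work on exponents uses the Kac--Rice formula. Maillard, Ben Arous and Biroli \cite{MBB} compute the growth rate of the expected number of critical points for smooth generalized linear models. As noted in \cite{AMS}, their argument needs a hypothesis on the small eigenvalues of the Hessian. Asgari, Montanari and Saeed \cite{AMS} prove an explicit exponential upper bound on the expected number of local minima in smooth multi-index models; see also \cite{MS}. They expect their bound to be tight in cases of interest, but do not prove a matching lower bound. Our results add the following.

$\bullet$ We strengthen the limit of \cite{AGH} to a large deviation principle, and we allow general convex losses, unbalanced classes and non-Gaussian means. To our knowledge, the exact exponents were not known even for least squares with the $\ell_1$ regularizer.

$\bullet$ Unlike \cite{AMS}, we prove a lower bound. It needs no hypothesis on a Hessian, and it allows kinks in both the loss and the regularizer.

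$\bullet$ The bound of \cite{AMS} counts minimizers in a prescribed non-degenerate set. Ours has no such restriction. This matters for $\ell_1$ regularization, where the classifier degenerates with a probability that is only exponentially small.

From \cite{MBB,AMS} we take the idea of applying Kac--Rice jointly to the weights and the fitted values. We use Minty's parametrization \cite{Min} of a subdifferential, and Zhou \cite{Zho} earlier changed variables through the optimality conditions to find the law of the fixed-design Lasso. Our uniqueness argument for the typical point is related to the infinite-dimensional convex programs of \cite{BK,AMS}. We do not treat the non-convex and multi-index problems of \cite{AMS,MS}.

\section{PRELIMINARIES}

\subsection{Gaussian Mixture Model}

The $n$ training points are divided into $K$ groups of deterministic sizes, and $k(i)$ is the group of point $i$. A point of group $k$ has true class $\chi_k\in\{\pm1\}$ and observed label $y_k\in\{\pm1\}$. Its feature vector is drawn independently from $\mathcal N(\mu_k,\sigma^2\mathrm{Id}_d)$. We write $\mu_k=Ba_k$, where $a_1,\dots,a_K$ are fixed vectors spanning $\R^p$. The rows $b_1,\dots,b_d$ of $B$ are the first terms of an i.i.d.\ sequence with $\E bb^T$ finite and positive definite. We condition on this sequence, so all probabilities refer to the training set.

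Let $\pi_k>0$ be the limiting proportion of group $k$, and let $Q$ be the standard normal tail function. We write $|\cdot|$ for the Euclidean norm. The linear classifier with weight vector $w\ne0$ has generalization error
\[
E(w)=\sum_k\pi_k\,Q\Big(\frac{\chi_k\,\mu_k\cdot w}{\sigma|w|}\Big),
\]
and we put $E(0)=\frac12$.

The model of \cite{AGH} will be called the \emph{symmetric model}. It has four groups, indexed by $(\chi,y)$, with proportion $\frac{1-c}2$ if $y=\chi$ and $\frac c2$ otherwise, where $0<c<\frac12$. The vector $b$ is standard Gaussian, and $a_k=a_{\chi_k}$ for unit vectors $a_\pm$ with $a_+\cdot a_-=r\in[-1,1)$.

\subsection{Large deviation principles}\label{sec:ldp}

Random vectors $Y_n$ obey the large deviation principle (LDP) with good rate $I$ if $I$ has compact level sets and, for every Borel set $S$,
\[
-\inf_{\operatorname{int}S}I\le\liminf_n\frac1n\log\PP(Y_n\in S)\le\limsup_n\frac1n\log\PP(Y_n\in S)\le-\inf_{\overline S}I .
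\]
By \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}, two conditions suffice. The first is \emph{exponential tightness}: for every $L$ there is $M$ with $\PP(|Y_n|>M)\le e^{-Ln}$ for large $n$. The second is that every point $\sy$ has \emph{local rate} $I(\sy)$: both the $\liminf_n$ and the $\limsup_n$ of $\frac1n\log\PP(|Y_n-\sy|<\varepsilon)$ tend to $-I(\sy)$ as $\varepsilon\downarrow0$. A continuous image of $Y_n$ then obeys the LDP whose rate is the infimum of $I$ over preimages \cite[Theorem 4.2.1]{DZ}.

\subsection{Regularized training with corrupted labels}

Let $X$ be the data matrix divided by $\sigma\sqrt n$. We study
\begin{equation}\label{eq:est}
\hat w=\frac{\hat\theta}{\sigma\sqrt n},\qquad
\hat\theta\in\arg\min_{\theta\in\R^d}\ \sum_{i=1}^n\ell_{k(i)}\big((X\theta)_i\big)+\sum_{j=1}^df(\theta_j).
\end{equation}
The regularization strength is absorbed into $f$, and the scaling makes the two sums comparable. Regularized linear regression is the case $\ell_k(z)=(z-y_k)^2$. We assume the following throughout.

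\begin{itemize}
\item[(A1)] $d/n\to\delta\in(0,\infty)$. The noise level $\sigma=\sigma_n$ is bounded away from zero, and $\kappa_n:=\sigma/\sqrt n\to\kappa\in[0,\infty)$.
\item[(A2)] $f:\R\to\R$ is convex, $f(0)=0$, and $f>0$ elsewhere. Each $\ell_k$ is convex and non-constant, with $0\le\ell_k(z)\le C(1+z^2)$.
\item[(A3)] Either (a) each $\ell_k$ has a unique minimizer and, if $\kappa=0$, is strictly convex; or (b) $\liminf_{|\theta|\to\infty}f(\theta)/\theta^2>0$.
\item[(A4)] If $\kappa=0$, then $\cL(m):=\sum_k\pi_k\ell_k(a_k\cdot m)$ has a unique minimizer $m_0$, and all $a_k\cdot m_0$ are non-zero. If $\kappa>0$, put $m_0=0$. In both cases the derivatives $v^0_k:=\ell_k'(a_k\cdot m_0)$ exist and are not all zero.
\end{itemize}

A fixed noise level gives $\kappa=0$, and a bounded signal-to-noise ratio gives $\kappa>0$. In the symmetric model, the square loss satisfies (A3) and (A4) for every $\kappa$ and every $f$ as in (A2). So does the logistic loss with the ridge or elastic net regularizer. When $\kappa>0$ we may also use the hinge loss with those two regularizers, or the absolute and Huber losses with any $f$.

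\begin{lemma}\label{lem:unique}
The minimizer in \eqref{eq:est} is almost surely unique.
\end{lemma}

To track quantities such as the sparsity, fix a Borel map $\varphi:\R^p\times\R\to\R^D$ with $|\varphi(b,\theta)|\le C(1+|b|)$. It may be omitted. Define
\[
Y_n=(\hat m,\hat q,\hat\varphi)=\Big(\frac{B^T\hat\theta}{\kappa_nn},\ \frac{|\hat\theta|}{\sqrt n},\ \frac1n\sum_j\varphi(b_j,\hat\theta_j)\Big).
\]
Then $\mu_k\cdot\hat w=a_k\cdot\hat m$ and $\sigma|\hat w|=\hat q$. So when $\hat q>0$ we have $E(\hat w)=\cE(Y_n)$, where $\cE(m,q,\bar\varphi):=\sum_k\pi_kQ(\chi_ka_k\cdot m/q)$.

\subsection{Approach and intuition}

The rate is built from a scalar model for one weight and a scalar model for one training point. Their parameters are $\omega=(m,q,t,\beta,\alpha,\tau)$, with $m,t\in\R^p$ and $q,\beta,\alpha,\tau>0$. Let $g,h\sim\mathcal N(0,1)$, $b$ and $k\sim\pi$ be independent, and write $\prox_F(x)=\arg\min_y\{F(y)+\frac12(x-y)^2\}$. Set
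\begin{equation}\label{eq:scalar}
\begin{aligned}
\theta&=\prox_{f/\alpha}\Big(\frac{\beta g-b\cdot t}{\alpha}\Big),& s&=\beta g-b\cdot t-\alpha\theta\in\partial f(\theta),\\
z&=\prox_{\tau\ell_k}(a_k\cdot m+qh),& v&=\frac{a_k\cdot m+qh-z}{\tau}\in\partial\ell_k(z).
\end{aligned}
\end{equation}
The typical behavior is described by equations of the kind the CGMT produces:
\begin{equation}\label{eq:fp}
\delta\,\E(\theta^2,\ b\theta,\ g\theta)=(q^2,\ \kappa m,\ \tau\beta),\qquad
\E(v^2,\ a_kv,\ hv)=(\beta^2,\ \kappa t,\ \alpha q).
\end{equation}
Atypical behavior involves two more variables, the \emph{marks} $u,u'\in\{0,1\}$, with
\[
\PP(u=1\mid g,b)=\prox_{f/\alpha}'\Big(\frac{\beta g-b\cdot t}{\alpha}\Big),\qquad
\PP(u'=1\mid h,k)=1-\prox_{\tau\ell_k}'(a_k\cdot m+qh).
\]
By Gaussian integration by parts, \eqref{eq:fp} implies $\delta\E u=\E u'=\alpha\tau$. These two extra equations therefore say nothing about the typical error. However, integration by parts does not apply to an atypical sample. We show that the cost of a deviation is the cost of making the empirical averages of $d+n$ independent scalar models satisfy \eqref{eq:fp} together with the two extra equations.

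The marks come from the Jacobian of the optimality conditions. By convexity, this Jacobian is a non-negative combination of squared minors of $X$, and the marks record the rows and columns of a minor. As the terms cannot cancel, we can bound them from both sides without any information on eigenvalues.

\section{MAIN RESULTS}

\subsection{Precise results}

Put $V=(\theta^2,b\theta,g\theta,u,\varphi(b,\theta))$ and $V'=(v^2,a_kv,hv,u')$, and define
\begin{equation}\label{eq:J}
\begin{aligned}
J(\omega,\bar\varphi)={}&\sup_\xi\Big\{\xi\cdot(q^2,\kappa m,\tau\beta,\alpha\tau,\bar\varphi)-\delta\,\E\log\E\big[e^{\xi\cdot V}\mid b\big]\Big\}\\
&+\sup_\zeta\Big\{\zeta\cdot(\beta^2,\kappa t,\alpha q,\alpha\tau)-\E\log\E\big[e^{\zeta\cdot V'}\mid k\big]\Big\}.
\end{aligned}
\end{equation}
On $\{q>0\}$, let $I$ be the lower semicontinuous envelope of
\[
(m,q,\bar\varphi)\longmapsto\inf_{t\in\R^p,\ \beta,\alpha,\tau>0}J(\omega,\bar\varphi).
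\]
Elsewhere put $I=\infty$, except at the point $\sy_0=(m_0,0,\delta\E\varphi(b,0))$. There, with $\beta_0^2=\E(v_k^0)^2$, put
\[
I(\sy_0)=I_0:=\inf_{t:\ \kappa t=\E a_kv_k^0}\ -\delta\,\E\log\PP\big(\beta_0g-b\cdot t\in\partial f(0)\mid b\big).
\]
Finally, let $\cE(\sy_0)=\frac12$ if $\kappa>0$, and $\cE(\sy_0)=\sum_k\pi_k\mathbf 1\{\chi_ka_k\cdot m_0<0\}$ if $\kappa=0$.

\begin{theorem}[Master theorem]\label{thm:main}
Under (A1)--(A4), the following hold for almost every sequence $(b_j)$.
\begin{enumerate}
\item $Y_n$ obeys the LDP with good rate $I$.
\item The generalization error $E(\hat w)$ obeys the LDP with good rate
\[
I_E(x)=\inf\{I(\sy):\ \cE(\sy)=x\}.
\]
\item The system \eqref{eq:fp} has a solution, and all solutions give the same point $\sy_*=(m,q,\delta\E\varphi(b,\theta))$. This point is the only zero of $I$. In particular, $\PP(|E(\hat w)-\cE(\sy_*)|\ge\varepsilon)$ decays exponentially for every $\varepsilon>0$.
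\end{enumerate}
\end{theorem}

We now specialize to the square loss in the symmetric model. Let $m_*$ be defined by $a_\pm\cdot m_*=\pm(1-2c)$, and put
\[
\varsigma^2=4c(1-c),\qquad \Sigma=\E a_ka_k^T,\qquad
\cR(m)=\E(y_k-a_k\cdot m)^2=\varsigma^2+(m-m_*)^T\Sigma(m-m_*).
\]

\begin{theorem}[$\ell_2$ regularization]\label{thm:l2}
In the symmetric model let $\ell_k(z)=\frac12(z-y_k)^2$, $f(\theta)=\frac\lambda2\theta^2$ and $\kappa=0$, and omit $\varphi$. Let $u_*$ be the smaller root of $(\delta-u)(1-u)=\lambda u$. If $0<q^2<\varsigma^2/(4\lambda)$, then
\begin{align*}
I(m,q)={}&\frac{\cR(m)}{2q^2}+\min_\vartheta\Big\{\frac\delta2\log\vartheta-\frac\vartheta2-\frac12\log\Big(\vartheta-\frac{q^2(\vartheta+\lambda)^2}{\varsigma^2}\Big)\Big\}\\
&+u_*-\lambda-\frac{1+\delta}2+\log(1-u_*)+\delta\log\frac{\delta-u_*}{\lambda\sqrt\delta},
\end{align*}
where $\vartheta$ ranges over the values for which the logarithms are defined. Otherwise $I(m,q)=\infty$.
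\end{theorem}

\begin{theorem}[$\ell_1$ regularization]\label{thm:l1}
In the symmetric model let $\ell_k(z)=\frac12(z-y_k)^2$, $f(\theta)=\lambda|\theta|$ and $\kappa\ge0$. Take $\varphi=\mathbf 1\{\theta\ne0\}$, so that $n\hat\varphi$ is the number of non-zero weights. Put
\[
W=\beta^2-\kappa^2t^T\Sigma^{-1}t-\varsigma^{-2}\big(\kappa t\cdot(m-m_*)+\alpha q^2-(1+\tau)\beta^2\big)^2 .
\]
Then $J(\omega,\bar\varphi)=\infty$ unless $\bar\varphi=\alpha\tau\le1$ and $W>0$. In that case
\begin{align*}
J={}&(1+\tau)\alpha+\frac{\cR(m)-(1+\tau)^2\beta^2}{2q^2}-\frac12-\frac12\log\frac{(1+\tau)^2W}{q^2}+\mathrm{kl}\Big(\alpha\tau\,\Big\|\,\frac\tau{1+\tau}\Big)\\
&+\sup_{\xi:\ \Omega>0}\big\{\xi_1q^2+\kappa\,\xi_2\cdot m+\xi_3\tau\beta+\xi_4\alpha\tau-\delta\,\E\log Z\big\}.
\end{align*}
Here $\mathrm{kl}$ is the Bernoulli relative entropy, and
\begin{gather*}
Z=1-Q(c_+)-Q(c_-)+\frac{\alpha e^{\xi_4}}{\beta\sqrt\Omega}\sum_\pm\exp\Big(\frac{D_\pm^2}{2\Omega}-\frac{c_\pm^2}2\Big)Q\Big(\frac{D_\pm}{\sqrt\Omega}\Big),\\
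\Omega=\frac{\alpha^2}{\beta^2}-2\xi_1-\frac{2\alpha\xi_3}\beta,\qquad c_\pm=\frac{\lambda\pm b\cdot t}\beta,\qquad D_\pm=c_\pm\Big(\frac\alpha\beta-\xi_3\Big)\mp\xi_2\cdot b .
\end{gather*}
If $\kappa=0$, then $I_0=-\delta\log(1-2Q(\lambda/\varsigma))$ and $\cE(\sy_0)=0$.
\end{theorem}

\subsection{Comparison with known formulas, and limitations}

\begin{remark}\label{rem:agh}
Take the square loss in the symmetric model. For $\kappa>0$, a solution of \eqref{eq:fp} is, after a change of variables, a stationary point of the scalar min-max problem in \cite[Theorem 2]{AGH}, and $\cE(\sy_*)$ is the error given there. For $\kappa=0$ the equations force $m=m_*$ and $t=0$.
\end{remark}

\begin{remark}\label{rem:chi}
Let $\delta>1$. As $\lambda\downarrow0$, the rate $I(m_*,q)$ of Theorem \ref{thm:l2} tends to $\frac{\delta-1}2(x-1-\log x)$, where $x=\varsigma^2/((\delta-1)q^2)$. This agrees with the exact inverse chi-square law for minimum-norm interpolation.
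\end{remark}

\begin{remark}\label{rem:growth}
Assumption (A3) cannot simply be dropped. For the logistic loss with $f=\lambda|\cdot|$, the vectors $Y_n$ obey no LDP with a good rate.
\end{remark}

\section{ONE-BIT COMPRESSION}

It is proposed in \cite{AGH} to store only $\sign(\hat w)$. Since $\varphi$ may be discontinuous, Theorem \ref{thm:main} also measures the reliability of this scheme. We use $\sign(0)=0$.

\begin{corollary}\label{cor:bit}
Let $\kappa>0$ and $\varphi=(b\sign\theta,\ \mathbf 1\{\theta\neq0\})$. Then $E(\sign\hat w)$ obeys the LDP with good rate
\[
x\longmapsto\inf\Big\{I(m,q,\bar\varphi_1,\bar\varphi_2):\ \sum_k\pi_kQ\Big(\frac{\chi_ka_k\cdot\bar\varphi_1}{\kappa\sqrt{\bar\varphi_2}}\Big)=x\Big\},\qquad\text{where }\tfrac00:=0.
\]
\end{corollary}

\section{CONCLUSION}

We found the exact exponential cost of every atypical value of the generalization error of a regularized linear classifier on an isotropic GMM. The usual fixed point equations determine this cost once two equations for Bernoulli marks are added to them. The theorem does not cover non-separable regularizers such as $\ell_\infty$, general covariances, or scalings in which one of the two sums in \eqref{eq:est} is negligible. It also excludes clean labels at $\kappa=0$, where (A4) fails for the square loss. These cases, and classifiers with several outputs, are left open.

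\appendix

\section{USEFUL TECHNICAL RESULTS}

Throughout, $n$ is large and constants $C$ do not depend on $n$.

\medskip\noindent\textbf{The means.} Almost surely the empirical law of $b_1,\dots,b_d$ converges weakly and in second moment. Hence averages of continuous functions of quadratic growth converge, locally uniformly in any parameters. Also the $|b_j|^2$ are uniformly integrable, $\max_{j\le d}|b_j|=o(\sqrt n)$, $\|B\|\le C\sqrt n$, and $\|Bt\|_1\ge n|t|/C$ for all $t$. We will use the strong law for countably many further functions of $b$, and we discard the exceptional null sets.

\medskip\noindent\textbf{A growth inequality.} \emph{Let $F:\R\to\R$ be convex with unique minimizer $x_*$. For each $\eta>0$ there is $C_\eta$ such that}
\begin{equation}\label{eq:growth}
|x-x_*|\le\eta+C_\eta(x-x_*)y\qquad\text{for all $x$ and all }y\in\partial F(x).
\end{equation}
\emph{If $F$ grows at least quadratically, the left side may be replaced by $|x-x_*|^2$.} Both claims follow from $(x-x_*)y\ge F(x)-F(x_*)$.

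\medskip\noindent\textbf{A determinant formula.} \emph{Let $Z$ be an $N\times N$ standard Gaussian matrix, and let $M$ be deterministic with singular values $\sigma_i$. Then}
\begin{equation}\label{eq:det}
\E\det(M+Z)^2=\sum_{S\subset[N]}(N-|S|)!\prod_{i\in S}\sigma_i^2\ \in\ \Big[N!,\ N!\prod_i(1+\sigma_i^2)\Big].
\end{equation}
Indeed, we may take $M$ diagonal and expand in principal minors of $Z$. Distinct principal minors are orthogonal in $L^2$, and one of size $l$ has second moment $l!$.

\medskip\noindent\textbf{Lipschitz calculus} \cite{EG}. If $\Psi$ is locally Lipschitz from an open subset of $\R^N$ to $\R^N$ and $F\ge0$ is Borel, the area formula states that $\int F|\det D\Psi|=\int\sum_{x\in\Psi^{-1}(y)}F(x)\,dy$. A real locally Lipschitz function $\phi$ has zero gradient almost everywhere on the preimage of a null set. Consequently, for Lipschitz $F:\R\to\R$, the rule $\nabla(F\circ\phi)=F'(\phi)\nabla\phi$ holds almost everywhere with any Borel version of $F'$.

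\section{PROOFS OF THE LEMMAS}

Let $A\in\R^{n\times p}$ have rows $a_{k(i)}$. Then $X=G/\sqrt n+AB^T/(\kappa_nn)$ with $G$ standard Gaussian. A \emph{configuration} is a quadruple $(\theta,s,z,v)$ of vectors with $s_j\in\partial f(\theta_j)$ and $v_i\in\partial\ell_{k(i)}(z_i)$. It is \emph{optimal} if $X\theta=z$ and $X^Tv=-s$. The minimizers in \eqref{eq:est} exist by coercivity, and they are exactly the $\theta$-components of optimal configurations. For any configuration, define $\hat m,\hat q,\hat\varphi$ from $\theta$ as before, and put
\[
\hat t=\frac{A^Tv}{\kappa_nn},\qquad\hat\beta=\frac{|v|}{\sqrt n},\qquad\tilde z=z-A\hat m,\qquad\tilde s=s+B\hat t .
\]
An optimal configuration satisfies $\tilde z=G\theta/\sqrt n$, $\tilde s=-G^Tv/\sqrt n$, and
\begin{equation}\label{eq:balance}
\theta\cdot s+z\cdot v=0 .
\end{equation}

\subsection{A priori bounds}

\begin{lemma}\label{lem:apriori}
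For every $L$ there are $M$ and events $\cG_n$ with $\PP(\cG_n^c)\le e^{-Ln}$ on which $\|G\|\le M\sqrt n$ and the following hold.
\begin{enumerate}
\item $\sqrt n\,|\theta|\le M(\|X\theta-\zeta\|_1+\|\theta\|_1)$ for all $\theta\in\R^d$ and all $\zeta\in\R^n$ constant on groups.
\item Optimal configurations satisfy $|\theta|,|s|,|z|,|v|\le M\sqrt n$ and $|\hat m|,|\hat t|\le M$.
\item For each $\varepsilon>0$ there is $\varepsilon'>0$, independent of $n$, such that optimal configurations with $\hat q\ge\varepsilon$ have $\hat\beta\ge\varepsilon'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $M_1\geq1$ with $\PP(\|G\|>M_1\sqrt n)\le\frac12e^{-Ln}$, and work outside this event.

1. The mean part of $X\theta$ is constant on groups, so we may replace $X$ by $G/\sqrt n$. Let $N=\lceil n/2\rceil$ and $0<\eta<1$. Suppose that a unit vector $\theta$ with at most $N$ non-zero entries has $\|G\theta-\zeta\|_1\le\eta n$. Then $\|\zeta\|_\infty\le C$. Round $\theta$ to an $\eta/M_1$-net of such unit vectors, and round $\zeta$ to a grid of mesh $\eta$. This gives one of at most $2^d(3M_1/\eta)^N(C/\eta)^K$ fixed pairs, and that pair satisfies $\|G\theta-\zeta\|_1\le3\eta n$. For a fixed pair, this has probability at most the volume of the $\ell_1$ ball, which is $(6\eta n)^n/n!\le(6e\eta)^n$. For small $\eta$ the union bound is below $\frac12e^{-Ln}$.

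Let $\cG_n$ be the event that remains. On it, $\|G\theta-\zeta\|_1\ge\eta n|\theta|$ for all $N$-sparse $\theta$ and all $\zeta$ constant on groups. Split a general $\theta$ into its $N$ largest entries and a remainder. The remainder has Euclidean norm at most $\|\theta\|_1/\sqrt N$, so the triangle inequality gives the claim.

2. Comparison with $\theta=0$ bounds the objective by $Cn$. Under (A3b) this bounds $\hat q$. Under (A3a) it gives $\|z\|_1+\|\theta\|_1\le Cn$, and part 1 bounds $\hat q$.

Next, $z_iv_i\ge\ell_{k(i)}(z_i)-\ell_{k(i)}(0)\ge-C$ and $\theta_js_j\ge0$. So \eqref{eq:balance} yields $\theta\cdot s+\sum_i|z_iv_i|\le Cn$. By (A2), $|v_i|\le C(1+|z_i|)$, whence $v_i^2\le C(1+|z_iv_i|)$. Also $|s_j|\le C+\theta_js_j$. Thus $|v|,|\tilde z|,|\tilde s|\le C\sqrt n$ and $\|B\hat t\|_1\le\|s\|_1+\|\tilde s\|_1\le Cn$. This bounds $\hat t$, and then $s$.

If $\kappa>0$, then $|\hat m|\le C\hat q$. If $\kappa=0$, convexity applied to $A\hat m/2=(z-\tilde z)/2$ gives $\cL(\hat m/2)\le C$, and $\cL$ has bounded level sets by (A4). This bounds $\hat m$, and then $z$.

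3. We have $\theta\cdot s=-z\cdot v\le M\hat\beta n$. By \eqref{eq:growth}, $\|\theta\|_1/n\to0$ uniformly as $\hat\beta\to0$. Under (A3b) the same inequality gives $\hat q\to0$. Under (A3a), let $\zeta_i$ be the minimizer of $\ell_{k(i)}$. Then $(z-\zeta)\cdot v\le C\hat\beta n$, so $\|z-\zeta\|_1/n\to0$, and part 1 gives $\hat q\to0$.
\end{proof}

\subsection{A Kac--Rice formula and the proof of Lemma \ref{lem:unique}}

Parametrize the graph of $\partial f$ by $x=\theta+s$, and the graph of $\partial\ell_k$ by $x'=z+v$. Then $\theta,s,z,v$ are non-decreasing $1$-Lipschitz functions of a real parameter, and a configuration is a point $(x,x')\in\R^{d+n}$. Fix Borel versions $\dot\theta,\dot v\in[0,1]$ of the derivatives. Define measures on $\R\times\{0,1\}$ by
\[
\rho(dx,u)=\dot\theta^{\,u}(1-\dot\theta)^{1-u}dx,\qquad\rho_k(dx',u')=\dot v^{\,u'}(1-\dot v)^{1-u'}dx' .
\]
Thus mark $1$ carries $d\theta$ or $dv$, and mark $0$ carries $ds$ or $dz$.

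Let $\psi(x)=\theta(x)s(x)$ and $\dot\psi=\dot\theta s+(1-\dot\theta)\theta$. By (A2), $s$ has the sign of $\theta$ on each of the half-lines $\{\theta>0\}$ and $\{\theta<0\}$. So on each half-line $|\dot\psi|\ge\min(|\theta|,|s|)$, and $\psi$ is a locally bi-Lipschitz bijection onto $(0,\infty)$.

Define a measure $\rho^{(j)}$ on marked configurations satisfying \eqref{eq:balance} as follows. Integrate all coordinates except $(x_j,u_j)$ against $\rho$ or $\rho_{k(i)}$. Then sum over $u_j$ and over the solutions $x_j$ of \eqref{eq:balance} with $\theta_j\neq0$, using the weight $\dot\theta_j^{u_j}(1-\dot\theta_j)^{1-u_j}/|\dot\psi(x_j)|$. There are at most two such solutions. Put $\cJ=\{l:u_l=1\}$, $\cI=\{i:u'_i=1\}$, and
\begin{align*}
\Gamma&=|\theta|\,(2\pi\hat q^2)^{-\frac n2}(2\pi\hat\beta^2)^{-\frac{d-1}2}\exp\Big(-\frac{|\tilde z|^2}{2\hat q^2}-\frac{|\tilde s|^2}{2\hat\beta^2}+\frac{(\tilde s\cdot\theta)^2}{2\hat\beta^2|\theta|^2}\Big),\\
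\mathcal D&=\E\big[\det(X_{\cI\cJ})^2\mid X\theta=z,\ X^Tv=-s\big].
\end{align*}
We set $\mathcal D=0$ if $|\cI|\ne|\cJ|$, and an empty determinant equals $1$. Note that $\theta\ne0$ and \eqref{eq:balance} force $v\neq0$.

\begin{lemma}\label{lem:KR}
For every $j$ and every Borel function $F\ge0$ of the configuration,
\[
\E\sum_{\text{optimal},\ \theta_j\ne0}F=\int F\,\Gamma\,\mathcal D\,d\rho^{(j)} .
\]
\end{lemma}

\begin{proof}
By splitting $F$ and relabeling, we may assume that $j=1$, and that $v_1\ne0$ and $\theta_1$ has a fixed sign wherever $F\neq0$. On this region \eqref{eq:balance} makes $x_1$ a locally Lipschitz function of $(x_{-1},x')$, defined on an open set.

Let $\Phi=(s+X^Tv,\ z-X\theta)$, and let $\Phi_-$ be $\Phi$ without its first entry. Since $(\theta,v)\cdot\Phi=\theta\cdot s+z\cdot v$, optimality is equivalent to \eqref{eq:balance} together with $\Phi_-=0$. Let $X^\circ$ be $X$ without its first row and column. For fixed $X^\circ$, the equation $\Phi_-=0$ is a triangular linear system for the remaining $n+d-1$ entries of $X$, with determinant $\pm\theta_1^nv_1^{d-1}$. Call its solution $\Psi(x_{-1},x')$. This map is locally Lipschitz, and its fibers are the sets of optimal configurations in the region.

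With diagonal matrices $\dot\Theta=\operatorname{diag}(\dot\theta_l)$ and $\dot V=\operatorname{diag}(\dot v_i)$, the derivative of $\Phi$ in $(x,x')$ is
\[
D\Phi=\begin{pmatrix}\mathrm{Id}-\dot\Theta&X^T\dot V\\-X\dot\Theta&\mathrm{Id}-\dot V\end{pmatrix}.
\]
Replace its first row by $(\theta,v)^TD\Phi$, which multiplies the determinant by $\theta_1$. At a zero of $\Phi$, the new row is the gradient of $\theta\cdot s+z\cdot v$, namely $\dot\psi(x_1)(1,-\nabla x_1^T)$. The Schur complement of its first entry is the derivative of $\Phi_-$ along the surface \eqref{eq:balance}. Differentiating the identity $\Phi_-=0$ that defines $\Psi$, we conclude that almost everywhere
\[
|\theta_1\det D\Phi|=|\dot\psi(x_1)|\,|\theta_1|^n|v_1|^{d-1}|\det D\Psi| .
\]

Apply the area formula to $\Psi$, with the density of $X$ as a weight, and integrate over $X^\circ$. For a fixed configuration, the linear map $X\mapsto(X\theta,(X^Tv)_{-1},X^\circ)$ has Jacobian $|\theta_1|^n|v_1|^{d-1}$. So the expected sum equals
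\[
\int F\,\frac{|\theta_1|\,\mathsf p(z,-s_{-1})}{|\dot\psi(x_1)|}\,\E\big[|\det D\Phi|\ \big|\ X\theta=z,\ X^Tv=-s\big]\,dx_{-1}\,dx',
\]
where $\mathsf p$ is the density of $(X\theta,(X^Tv)_{-1})$.

Now $X\theta\sim\mathcal N(A\hat m,\hat q^2\mathrm{Id})$. The projection of $X^Tv-B\hat t$ on $\theta^\perp$ is independent of $X\theta$, and it is centered and isotropic with variance $\hat\beta^2$. Deleting the first coordinate of a vector in $\theta^\perp$ has Jacobian $|\theta_1|/|\theta|$. Hence $|\theta_1|\,\mathsf p(z,-s_{-1})=\Gamma$. Finally, multilinearity in the columns gives
\[
\det D\Phi=\sum_{|\cI|=|\cJ|}\det(X_{\cI\cJ})^2\prod_{l\in\cJ}\dot\theta_l\prod_{l\notin\cJ}(1-\dot\theta_l)\prod_{i\in\cI}\dot v_i\prod_{i\notin\cI}(1-\dot v_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unique}]
The optimal pairs $(\theta,v)$ are the saddle points of a convex-concave function, so they form a convex set. Suppose that it has two points, one with $\theta_j\ne0$. Then some member of a countable compact exhaustion of $\{\theta_j\ne0,\ v\ne0\}$ contains infinitely many optimal configurations. By Lemma \ref{lem:KR}, the expected number in such a compact set is finite. So almost surely either $\theta=0$ is the only minimizer, or the whole optimal configuration is unique.
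\end{proof}

In particular, the sum in Lemma \ref{lem:KR} almost surely has at most one term.

\subsection{The size of the integrand}

Attach to a marked weight and to a marked training point the statistics
\[
S=(\theta^2,\theta s,s^2,b\theta,bs,u,\varphi(b,\theta)),\qquad S'=(v^2,zv,z^2,av,az,u'),
\]
and let $\hat T=\frac1n(\sum_jS_j,\sum_iS'_i)$. For a vector $T$ of this format, we write $T[\theta^2]$, $T[zv]$, and so on for its blocks. A \emph{state} is a triple $(T,m,t)$. When $q^2:=T[\theta^2]>0$, $\beta^2:=T[v^2]>0$ and $\bar u:=T[u]\ge0$, put $\Delta=T[\theta s]+t\cdot T[b\theta]$ and
\begin{align*}
U(T,m,t)={}&\frac{T[z^2]-2m\cdot T[az]+\E(a_k\cdot m)^2}{2q^2}+\frac{T[s^2]+2t\cdot T[bs]+\delta\E(b\cdot t)^2}{2\beta^2}\\
&+\frac12\log(2\pi q^2)+\frac\delta2\log(2\pi\beta^2)-\frac{\Delta^2}{2q^2\beta^2}+\bar u-\bar u\log\bar u .
\end{align*}

\begin{lemma}\label{lem:minor}
Consider marked configurations that satisfy \eqref{eq:balance} and $|\cI|=|\cJ|=N$, and whose state $(\hat T,\hat m,\hat t)$ lies in a fixed compact subset of the domain of $U$. Uniformly over them,
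\[
\Gamma\,\mathcal D\le\exp\big(-nU(\hat T,\hat m,\hat t)+o(n)\big).
\]
The reverse inequality holds uniformly if also $N\ge2$, $|z_\cI|\ge1$ and $|v_{\cI^c}|\ge1$.
\end{lemma}

\begin{proof}
By Stirling's formula, it suffices to compare $\mathcal D$ with $N!\,n^{-N}$ up to powers of $n$. Let $P_v,P_\theta$ be the projections on $v^\perp,\theta^\perp$. The conditional law of $X$ is that of $\bar X+P_vZP_\theta/\sqrt n$, where $Z$ is standard Gaussian and
\[
\bar X=\frac{AB^T}{\kappa_nn}+\frac{\tilde z\theta^T}{|\theta|^2}-\frac{v\tilde s^T}{|v|^2}-\frac{(\tilde z\cdot v)\,v\theta^T}{|v|^2|\theta|^2}.
\]
This matrix has rank at most $p+2$ and satisfies $\bar X\theta=z$. For large $n$ we have $\|\bar X\|,|\theta|,|v|\le n$.

We can pass from $P_vZP_\theta$ to $Z$ by adding $(\mathrm{Id}-P_v)ZP_\theta$ and then $Z(\mathrm{Id}-P_\theta)$. The three pieces are independent and centered. Each added piece has rank one with one factor fixed, so every minor is affine in it. Jensen's inequality and \eqref{eq:det} give $\mathcal D\le N!\,n^{-N}(1+n^3)^{p+2}$.

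For the lower bound, put $\Xi=\mathrm{Id}-v_\cI v_\cI^T/|v|^2$. Then $\Xi\preceq\mathrm{Id}$, $\operatorname{tr}\Xi\ge1$, and $\det\Xi=|v_{\cI^c}|^2/|v|^2\ge n^{-2}$. Choose an orthonormal basis of $\R^\cJ$ such that $\theta_\cJ$ is a multiple of its first vector. In this basis the columns of $X_{\cI\cJ}$ are independent, and all but the first have covariance $\Xi/n$. Call the first column $\mathsf c$ and condition on it. Multiply the matrix by $\Xi^{-1/2}$, project the other columns on $(\Xi^{-1/2}\mathsf c)^\perp$, and apply \eqref{eq:det}. This gives
\[
\mathcal D\ge(N-1)!\,n^{-(N-1)}\det\Xi\cdot\E|\mathsf c|^2 .
\]
If $|\theta_{\cJ^c}|\ge\frac1{2n}$, the covariance of $\mathsf c$ has trace $|\theta_{\cJ^c}|^2\operatorname{tr}\Xi/(n|\theta|^2)\ge\frac14n^{-5}$. Otherwise $|\bar X_{\cI\cJ}\theta_\cJ|\ge|z_\cI|-\frac12\ge\frac12$, so $|\E\mathsf c|\ge\frac1{2n}$. In both cases $\mathcal D\ge\frac14n^{-7}N!\,n^{-N}$.
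\end{proof}

\subsection{Entropy and the rate function}

Define the linear map
\[
\cC(T,m,t)=\big(T[\theta s]+T[zv],\ \ T[u]-T[u'],\ \ T[b\theta]-\kappa m,\ \ T[av]-\kappa t\big).
\]
A state is \emph{feasible} if it lies in the domain of $U$ and $\cC=0$. Its \emph{output} is $(m,q,T[\varphi])$. For $\xi=(\xi_S,\xi_{S'})$ put
\[
\Lambda(\xi)=\delta\,\E\log\int e^{\xi_S\cdot S}d\rho+\E\log\int e^{\xi_{S'}\cdot S'}d\rho_k,\qquad H(T)=\inf_\xi\{\Lambda(\xi)-\xi\cdot T\}.
\]
The first logarithm is at least $-C(1+|b|)$, so $\Lambda>-\infty$. The choice that gives the exponents $-\theta^2-s^2$ and $-z^2-v^2$ makes $\Lambda$ finite. Since the graph of $\Lambda$ is separable, one countable set of $\xi$ gives the infimum for all $T$.

A \emph{trial law} $P$ consists of probability densities $P(\cdot\mid b)$ with respect to $\rho$ and $P(\cdot\mid k)$ with respect to $\rho_k$. We require them to be jointly measurable, uniformly bounded, and supported in a common bounded set. With expectations taken under $P$, let
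\[
T(P)=(\delta\E S,\ \E S'),\qquad\Ent(P)=-\delta\,\E\log P(\cdot\mid b)-\E\log P(\cdot\mid k).
\]
A \emph{trial} is a triple $(P,m,t)$, and its state is $(T(P),m,t)$. Trials can be mixed. Under mixing the state is affine and $\Ent$ is concave. A trial is \emph{regular} if its state is feasible, $\E[u'z^2]>0$ and $\E[(1-u')v^2]>0$.

\begin{lemma}\label{lem:slater}
There are finitely many trials whose values of $\cC$ have $0$ in the interior of their convex hull.
\end{lemma}

\begin{proof}
The values of $\cC$ on trials form a convex set. If $0$ is not interior to it, there is $(\xi_1,\dots,\xi_4)\ne0$ whose inner product with each value is non-negative. When $\kappa>0$, varying $m$ and $t$ forces $\xi_3=\xi_4=0$. In all cases, every trial law satisfies
\begin{equation}\label{eq:sep}
\delta\,\E[\xi_1\theta s+\xi_2u+(\xi_3\cdot b)\theta]+\E[\xi_1zv-\xi_2u'+(\xi_4\cdot a_k)v]\ge0 .
\end{equation}
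By (A2), both $d\theta$ and $ds$ charge every set $\{|\theta|<\eta\}$. So we can concentrate $\theta$ near $0$ with either mark. We can also concentrate $\theta$ near any value with mark $1$, and $z$ near any value with mark $0$. Unless stated otherwise, we take $\theta$ near $0$ and both marks equal to $0$.

If $\xi_1<0$, place $\theta$ near $\pm N$ with equal probabilities and let $N\to\infty$. This violates \eqref{eq:sep}.

If $\xi_1>0$, put $m=-\xi_4/\xi_1$. Some group has $0\notin\partial\ell_k(a_k\cdot m)$, for otherwise $m=m_0$ and all $v_k^0$ vanish. In that group we can make $(z-a_k\cdot m)v$ negative, and in the other groups we can make it arbitrarily small. This violates \eqref{eq:sep}, so $\xi_1=0$.

Placing $\theta$ near $-N\sign(\xi_3\cdot b)$ now shows that $\xi_3=0$. If $\xi_4\ne0$, then $\kappa=0$. In that case concentrate $z$ near $a_k\cdot(m_0-\xi_4)$. In the limit, the subgradient inequality bounds $\E(\xi_4\cdot a_k)v$ by $\cL(m_0)-\cL(m_0-\xi_4)<0$. So $\xi_4=0$. Finally, no $\ell_k$ is affine, so both $(u,u')=(1,0)$ and $(u,u')=(0,1)$ are available. Hence $\xi_2=0$, a contradiction.
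\end{proof}

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item $\Ent(P)\le H(T(P))$ for every trial law. Every feasible state with $H(T)>-\infty$ is a limit of states of regular trials whose entropies have $\liminf$ at least $H(T)$.
\item $J(\omega,\bar\varphi)$ is the infimum of $U-H$ over the feasible states with the given $m,q,t,\beta$ and with
\begin{equation}\label{eq:at}
T[\varphi]=\bar\varphi,\qquad\bar u=\alpha\tau,\qquad\Delta=\tau\beta^2-\alpha q^2 .
\end{equation}
\item Over outputs in any open subset of $\{q>0\}$, three infima coincide: that of $J$, that of $U-H$ over feasible states, and that of $U-\Ent$ over regular trials.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\sup_P\{\Ent(P)+\xi\cdot T(P)\}=\Lambda(\xi)$. The inequality $\le$ is Jensen's. For the reverse, take densities proportional to $e^{\xi_S\cdot S}$ and $e^{\xi_{S'}\cdot S'}$ on $[-N,N]\times\{0,1\}$, except that for $|b|>N$ we use the indicator of $[0,1]\times\{0,1\}$. Then let $N\to\infty$ and use monotone convergence.

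By the Fenchel--Moreau theorem, $H$ is the upper semicontinuous envelope of the concave function $T\mapsto\sup\{\Ent(P):T(P)=T\}$. So there are $P_N$ with $T(P_N)\to T$ and $\Ent(P_N)\to H(T)$.

Some trial law has $\E[u'z^2]>0$. Otherwise each $\ell_k$ would be affine on both sides of $0$, with a kink and a minimum at $0$, contrary to (A4). Some trial law has $\E[(1-u')v^2]>0$, because the losses are not constant. Mix both laws into $P_N$ with vanishing positive weights. The resulting value of $\cC$ tends to $0$. So we can make it exactly $0$ by mixing in the trials of Lemma \ref{lem:slater} with vanishing weights. Concavity of $\Ent$ finishes the proof.

2. In the scalar models \eqref{eq:scalar}, the conditional densities of $(x,u)$ and $(x',u')$ with respect to $\rho$ and $\rho_k$ are
\[
\frac{\alpha^u}{\sqrt{2\pi}\beta}\exp\Big(-\frac{(s+b\cdot t+\alpha\theta)^2}{2\beta^2}\Big),\qquad
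\frac{\tau^{u'}}{\sqrt{2\pi}q}\exp\Big(-\frac{(z-a_k\cdot m+\tau v)^2}{2q^2}\Big).
\]
Let $\Lambda_\omega$ be $\Lambda$ with these laws in place of $\rho$ and $\rho_k$. It is convex, lower semicontinuous by Fatou's lemma, and finite near $0$. So its conjugate $\Lambda_\omega^*$ has compact level sets.

We have $\beta g\theta=\theta s+t\cdot b\theta+\alpha\theta^2$ and $qhv=zv-m\cdot a_kv+\tau v^2$. Thus $(V,V')$ is a linear image of $(S,S')$. The infimum of $\Lambda_\omega^*$ over the fibers of this linear map is convex and lower semicontinuous, so by Fenchel--Moreau it equals the supremum in \eqref{eq:J}. The fiber over the target in \eqref{eq:J} is exactly the set of $T$ in the statement.

It remains to show that $\Lambda_\omega^*=U-H$ on this fiber. The two log-densities are linear in $S$ and $S'$, up to functions of $b$ and $k$. Expanding their squares gives, on the fiber,
\[
\Lambda^*_\omega(T)+H(T)-U=\frac{2\alpha\Delta+\alpha^2q^2}{2\beta^2}+\frac{\tau^2\beta^2-2\tau\Delta}{2q^2}+\frac{\Delta^2}{2q^2\beta^2}-\alpha\tau .
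\]
The right side vanishes when $\Delta=\tau\beta^2-\alpha q^2$.

3. A regular trial has $\bar u>0$, so \eqref{eq:at} has a unique solution $\alpha,\tau>0$. Parts 1 and 2 now give $\inf J\ge\inf(U-H)\ge\inf(U-\Ent)\ge\inf J$.
\end{proof}

\subsection{Classifiers of small norm}

\begin{lemma}\label{lem:small}
The pair $(Y_n,E(\hat w))$ has local rate $I_0$ at $(\sy_0,\cE(\sy_0))$. It has local rate $\infty$ at every other point with $q=0$.
\end{lemma}

\begin{proof}
Fix $L$ and work on $\cG_n\cap\{\hat q\le\varepsilon\}$. We write $o_\varepsilon$ for deterministic bounds that tend to $0$ as $n\to\infty$ and then $\varepsilon\to0$. Let $z^0=Am_0$, and let $v^0\in\R^n$ have entries $v^0_{k(i)}$. The vector $\mathbf g=-G^Tv^0/|v^0|$ is standard Gaussian.

\emph{Reduction to independent events.} We have $|\tilde z|\le M\varepsilon\sqrt n$, and we claim that $|\hat m-m_0|\le o_\varepsilon$. This is clear if $\kappa>0$. If $\kappa=0$, then
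\[
\sum_i\ell_{k(i)}(z_i)-\sum_i\ell_{k(i)}(z^0_i)\le v\cdot(z-z^0)=v\cdot\tilde z+\kappa_nn\,\hat t\cdot(\hat m-m_0)\le o_\varepsilon n .
\]
So $\cL(\hat m)\le\cL(m_0)+o_\varepsilon$, and the claim follows from (A4).

Differentiability at $z_i^0$ and linear growth of $\partial\ell_k$ give $|v_i-v_i^0|\le\eta+C_\eta|z_i-z_i^0|$ for each $\eta>0$. Hence $|v-v^0|\le o_\varepsilon\sqrt n$. Let $\mathcal T=\{t:\kappa t=\E a_kv_k^0\}$, which is a point if $\kappa>0$ and is $\R^p$ if $\kappa=0$. It follows that
\[
|s-(\beta_0\mathbf g-Bt)|\le o_\varepsilon\sqrt n
\]
for some $t$ in a fixed finite $\varepsilon$-net of a compact part of $\mathcal T$. Therefore there is $\eta=\eta(\varepsilon)\to0$ such that, for large $n$, all but $\eta n$ indices $j$ have two properties:
\begin{itemize}
\item[(i)] $\beta_0\mathbf g_j-b_j\cdot t$ is within $\eta$ of the interval $\partial f(0)$;
\item[(ii)] if $\theta_j\ne0$, it is within $\eta$ of an endpoint of that interval.
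\end{itemize}

\emph{The other points.} Fix $\eta'>0$. By (ii), for small $\varepsilon$ and each point of the net, the probability that $\theta$ has more than $\eta'n$ non-zero entries is at most $2^d(C\eta)^{\eta'n/2}$. This is below $e^{-Ln}$ for small $\varepsilon$. If $\theta$ has at most $\eta'n$ non-zero entries, then $\hat\varphi$ is within $C\sqrt{\eta'}+o(1)$ of $\delta\E\varphi(b,0)$. Moreover $E(\hat w)$ is close to $\cE(\sy_0)$. For $\kappa=0$ this follows from $a_k\cdot m_0\ne0$. For $\kappa>0$ it follows from uniform integrability, because
\[
|\hat m|^2\le\frac{\hat q^2}{\kappa_n^2n}\sum_{j:\theta_j\ne0}|b_j|^2 .
\]
Since $L$ and $\eta'$ are arbitrary, the second assertion follows.

\emph{Upper bound.} Let $p_0(y)=\PP(\beta_0g-y\in\partial f(0))$. For fixed $t$ and any $\vartheta>0$, Markov's inequality bounds the probability that (i) holds for all but $\eta n$ indices by
\[
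e^{\vartheta\eta n}\prod_j\big(p_0(b_j\cdot t)+C\eta+e^{-\vartheta}\big).
\]
Let $n\to\infty$, then $\varepsilon\to0$, then $\vartheta\to\infty$. A decreasing limit of continuous functions commutes with the supremum over a compact set. So the limiting exponent of $\PP(\hat q\le\varepsilon)$ is at most $-\min(L,I_0)$.

\emph{Lower bound.} We may assume that $\partial f(0)$ has non-empty interior, since otherwise $I_0=\infty$. If $\kappa>0$, then $\hat\theta=0$ whenever $-X^Tv^0\in\partial f(0)^d$. The coordinates of $-X^Tv^0$ are $\beta_n\mathbf g_j-b_j\cdot t_n$, where $\beta_n\to\beta_0$ and $t_n$ tends to the point of $\mathcal T$. So this event has probability $e^{-nI_0+o(n)}$.

If $\kappa=0$, fix $t$ and a non-degenerate compact interval $D$ in the interior of $\partial f(0)$. Let $s^0=\beta_0\mathbf g-Bt$. The event $s^0\in D^d$ has exponent $\delta\E\log\PP(\beta_0g-b\cdot t\in D\mid b)$, and for large $L$ so does its intersection with $\cG_n$. On this intersection, \eqref{eq:balance} and $A^Tv^0=o(n)$ give
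\[
(s-s^0)\cdot\theta+(v-v^0)\cdot(z-z^0)=\kappa_nn(t\cdot\hat m-\hat t\cdot m_0)+o(n)=o(n).
\]
Both terms on the left are non-negative, and $(s_j-s_j^0)\theta_j\ge|\theta_j|/C$. So $\|\theta\|_1=o(n)$ and $\theta\cdot s=o(n)$. Under (A3b), \eqref{eq:growth} gives $\hat q\to0$. Under (A3a), apply \eqref{eq:growth} to $\ell_k(z)-v_k^0z$ to get $\|z-z^0\|_1=o(n)$. Then Lemma \ref{lem:apriori}(1) gives $\hat q\to0$. Now let $D$ increase to $\partial f(0)$ and optimize over $t$. By the argument for the other points, requiring in addition that $(Y_n,E(\hat w))$ be near $(\sy_0,\cE(\sy_0))$ does not change the exponent.
\end{proof}

\section{PROOFS OF THE MAIN RESULTS}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: upper bound for $q>0$.} Fix $L$, and fix a ball $O$ of outputs whose closure lies in $\{q>0\}$. By Lemma \ref{lem:apriori}, on $\cG_n\cap\{Y_n\in O\}$ the state of the optimal configuration lies, for any choice of marks, in a fixed compact subset $\cK$ of the domain of $U$. Its largest weight satisfies $|\theta_j|\ge1/C$, so $|\dot\psi(x_j)|\ge1/C$. We apply Lemma \ref{lem:KR} under these restrictions and sum over $j$.

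Since $|x_j|\le C\sqrt n$, moving $x_j$ by at most $1$ and changing its mark alters $S_j$ by $O(\sqrt n)$. Therefore $e^{\xi_S\cdot S_j}\le e^{O(\sqrt n)}\int e^{\xi_S\cdot S}d\rho$, with $b=b_j$ in the integral. For each $\xi$ in the countable set that defines $H$, the strong law then gives
\begin{equation}\label{eq:chernoff}
\int e^{n\xi\cdot\hat T}d\rho^{(j)}\le e^{n\Lambda(\xi)+o(n)}
\end{equation}
on the restricted region, uniformly in $j$.

Consider a point of $\cK$ with output in $\overline O$. If it is not feasible, some neighborhood of it contributes nothing for large $n$. If it is feasible, fix $\eta>0$ and choose $\xi$ with $\Lambda(\xi)-\xi\cdot T\le\max(H(T)+\eta,\ U-L)$. By Lemma \ref{lem:minor} and \eqref{eq:chernoff}, a small neighborhood contributes at most $\exp(-n\min(U-H,L)+3\eta n)$. A finite cover gives
\begin{equation}\label{eq:upper}
\limsup_n\frac1n\log\PP(Y_n\in O)\le-\min\Big(L,\ \inf\{U-H:\text{ feasible states in $\cK$ with output in }\overline O\}\Big).
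\end{equation}

\emph{Step 2: lower bound for $q>0$.} Let $(P,m,t)$ be a regular trial with output in an open set $O$. We prove that
\begin{equation}\label{eq:lower}
\liminf_n\frac1n\log\PP(Y_n\in O)\ge\Ent(P)-U(T(P),m,t).
\end{equation}
It is enough to treat a countable family of regular trials whose states and entropies are dense, so we may use the strong law for $P$. We must satisfy \eqref{eq:balance} and $|\cI|=|\cJ|$ exactly. We must also control $B^T\theta$ and $A^Tv$ on the scale $\kappa_nn$, which may be as small as $\sqrt n$.

Fix a small $\eta>0$. Among the weights with $|b_j|\le C$, reserve one set of size $N_1=2\lfloor\eta\sqrt n\rfloor$ and a second set of size $N_2=\lfloor\eta^2\sqrt n\rfloor$. Weights in the first set will have mark $1$ and $\theta_j\in[1,2]$. We apply Lemma \ref{lem:KR} with $j$ in the first set.

Let $\nu$ be the density of the image under $\psi$ of the measure $d\theta$ on $\{1\le\theta\le2\}$. If \eqref{eq:balance} requires the values of $\psi$ on the first set to sum to $y$, then integration over that set contributes the factor $\nu^{*N_1}(y)$ to $\rho^{(j)}$. Since $\nu$ is bounded and integrable, $\nu*\nu$ is continuous. So it is at least $1/C$ on some interval $[2c_0-4c_1,2c_0+4c_1]$ with $c_1>0$. Group the variables in pairs, and restrict each pair sum but the last to within $4c_1/N_1$ of $2y/N_1$. This shows that
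\begin{equation}\label{eq:conv}
\nu^{*N_1}(y)\ge e^{-CN_1\log N_1}=e^{-o(n)}\qquad\text{if }|y-c_0N_1|\le c_1N_1 .
\end{equation}

Draw the unreserved weights and all training coordinates independently from a trial $(P_n,m_n,t_n)$, chosen as follows. With sums over these coordinates, let
\[
Z_n=\Big(\sum\theta_js_j+\sum z_iv_i,\ \ \sum u_j-\sum u_i',\ \ \sum b_j\theta_j-\kappa_nnm_n,\ \ \sum a_{k(i)}v_i-\kappa_nnt_n\Big).
\]
The vector $\E Z_n/n$ is affine in the trial, and for a fixed trial it converges to the value of $\cC$. So we can mix $(P,m,t)$ with the trials of Lemma \ref{lem:slater}, using vanishing weights, to achieve exactly
\[
\E Z_n=(-c_0N_1,\ -N_1-N_2/2,\ 0,\ 0).
\]
The summands of $Z_n$ are bounded by $C(1+|b_j|)$ or by $C$, so Lindeberg's condition holds. Every subsequence of $(Z_n-\E Z_n)/\sqrt n$ therefore has a further subsequence with a centered, possibly degenerate, Gaussian limit. Hence $\PP(|Z_n-\E Z_n|\le N_2/2)$ is bounded away from $0$.

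By Chebyshev's inequality, the following hold with probability tending to $1$.
\begin{itemize}
\item The normalized sums of $S$ and $S'$ equal $T(P)+o(1)$.
\item $|\cI|\ge2$, $|z_\cI|\ge1$ and $|v_{\cI^c}|\ge1$.
\item The joint density of the sample is at most $e^{-n\Ent(P)+o(n)}$.
\end{itemize}
For the last property we use concavity of entropy, and the fact that uniformly bounded densities on a bounded set have logarithms of bounded variance. Consequently, the samples with these three properties and with $|Z_n-\E Z_n|\le N_2/2$ form a set whose measure, under the product of the $\rho$ and $\rho_k$, is at least $e^{n\Ent(P)-o(n)}$.

For each such sample, choose the marks in the second reserved set so that $|\cI|=|\cJ|$. This is possible because the second entry of $Z_n$ lies in $[-N_1-N_2,-N_1]$. Let these weights range over a fixed bounded interval on which both marks have positive mass. This costs a factor $e^{-O(\sqrt n)}$. Equation \eqref{eq:balance} now requires $y=c_0N_1+O(N_2)$, so \eqref{eq:conv} applies when $\eta$ is small.

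We have built a set of marked configurations with $\rho^{(j)}$-measure at least $e^{n\Ent(P)-o(n)}$. On it $\hat T=T(P)+o(1)$. Since $\kappa_nn=\sigma\sqrt n\ge\sqrt n/C$, we also have $|\hat m-m|+|\hat t-t|\le C\eta+o(1)$. Lemmas \ref{lem:KR} and \ref{lem:minor} give \eqref{eq:lower} as $\eta\to0$.

\emph{Step 3: parts 1 and 2.} By \eqref{eq:upper}, \eqref{eq:lower} and Lemma \ref{lem:dual}(3), $Y_n$ has local rate $I(\sy)$ at each $\sy$ with $q>0$. There $\cE$ is continuous. So $(Y_n,E(\hat w))$ has local rate $I(\sy)$ at $(\sy,\cE(\sy))$, and local rate $\infty$ at $(\sy,x)$ for other $x$. Lemma \ref{lem:small} covers $q=0$, and Lemma \ref{lem:apriori} gives exponential tightness. By Section \ref{sec:ldp} the pair obeys an LDP with a good rate. Its two projections give parts 1 and 2.

\emph{Step 4: the zeros of $I$ come from \eqref{eq:fp}.} The logarithmic moment generating functions in \eqref{eq:J} are differentiable at $0$. So $J\ge0$, with equality exactly when the targets equal the means. The equations for the marks follow from \eqref{eq:fp}. Thus $J=0$ if and only if \eqref{eq:fp} holds and $\bar\varphi=\delta\E\varphi(b,\theta)$.

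A good rate has a zero. Let $\sy$ be any zero of $I$. We have $I_0>0$, because $\beta_0>0$ and $\partial f(0)$ is bounded. So $\sy$ has $q>0$. Apply \eqref{eq:upper} with $L=1$ to shrinking balls around $\sy$. Compactness and lower semicontinuity give a feasible state with output $\sy$ and $U-H\le0$.

Approximate this state by regular trials. By Lemma \ref{lem:dual}, their parameters $\omega_N$ have $J\to0$. They converge to some $\omega$ with $q,\beta>0$ and $\alpha,\tau\ge0$ that satisfies \eqref{eq:at}. It remains to show that $\alpha,\tau>0$, for then Lemma \ref{lem:dual}(2) gives $J(\omega,\bar\varphi)=0$.

In the scalar models with parameters $\omega_N$ we have $|v|\le C(1+|h|)$ uniformly in $N$. So $hv$ and $u$ have uniformly bounded exponential moments near $0$. Testing \eqref{eq:J} with one small multiplier at a time shows that $\E hv-\alpha_Nq_N\to0$ and $\delta\E u-\alpha_N\tau_N\to0$. In the limit, $v$ is a non-decreasing and non-constant function of $h$; if $\tau=0$ it is $\ell_k'(a_k\cdot m+qh)$. Hence $\lim\E hv>0$, and $\alpha>0$. In the same way $\E u=(\alpha_N/\beta_N)\E g\theta$ has a positive limit, so $\tau>0$.

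\emph{Step 5: uniqueness.} Let $\omega$ and $\check\omega$ solve \eqref{eq:fp}, with $\varrho:=\check q/q\le1$. Build both scalar models from the same $g,h,b,k$. Equations \eqref{eq:scalar} and \eqref{eq:fp} give
\[
\delta\E(s-\check s)(\theta-\check\theta)+\E(v-\check v)(z-\check z)
=-(\alpha+\check\alpha)(q\check q-\delta\E\theta\check\theta)-(\tau+\check\tau)(\beta\check\beta-\E v\check v).
\]
The left side is non-negative by monotonicity, and the right side is non-positive by Cauchy--Schwarz. So both integrands on the left vanish, $\check\theta=\varrho\theta$, and $\check v=(\check\beta/\beta)v$. Then \eqref{eq:fp} gives $\check\tau\check\beta=\varrho\tau\beta$, and therefore
\[
\check z=a_k\cdot\check m+\varrho(z-a_k\cdot m).
\]
By continuity these relations hold along the whole graphs of $\partial f$ and $\partial\ell_k$.

Suppose that $\varrho<1$. Then $z\mapsto\check z$ is a contraction with a fixed point $z_k^*$, and $\check v=v$ when $z\ne z_k^*$. By iteration, every subgradient of $\ell_k$ lies in $\partial\ell_k(z_k^*)$. In the same way every subgradient of $f$ lies in $\partial f(0)$. So (A3b) fails and $\ell_k$ is not strictly convex, which forces $\kappa>0$. Then $\check m=\varrho m$ and $z_k^*=0$. By (A4), $\ell_k$ is affine, which contradicts (A2).

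Hence $\varrho=1$ and $\check\theta=\theta$. If $a_k\cdot\check m\ne a_k\cdot m$ for some $k$, then $\partial\ell_k$ is periodic, and again $\ell_k$ is affine. Since the $a_k$ span $\R^p$, we get $\check m=m$. The exponential decay in part 3 follows because $I_E$ is good and has a single zero. \qed

\subsection{Proof of Theorem \ref{thm:l2}}

By Lemma \ref{lem:dual}(2), we must minimize $U-H$ over feasible states with $\bar u>0$. Here $s=\lambda\theta$ and $v=z-y_k$, and the reference measures are $\lambda^{1-u}d\theta$ and $dv$. Feasibility requires that $b\theta$ and $a_kv$ have mean zero, and that $y_kv$ have mean $-\beta^2-\lambda q^2$.

The infimum that defines $H$ is the entropy of the exponential tilt with these moments. Under this tilt the marks are independent Bernoulli variables and $\theta\sim\mathcal N(0,q^2/\delta)$. In each group $v$ is Gaussian, with mean proportional to $y_k-a_k\cdot m_*$ and with variance $W=\beta^2-(\beta^2+\lambda q^2)^2/\varsigma^2$. If $W\le0$, then $H=-\infty$. Otherwise, with $\mathsf h$ the binary entropy,
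\begin{align*}
H&=\frac\delta2\log\frac{2\pi eq^2}\delta+\frac12\log(2\pi eW)+\delta\,\mathsf h(\bar u/\delta)+\mathsf h(\bar u)+(\delta-\bar u)\log\lambda,\\
U&=\frac{\cR(m)-\beta^2}{2q^2}-\lambda+\frac{\delta|t|^2}{2\beta^2}+\frac12\log(2\pi q^2)+\frac\delta2\log(2\pi\beta^2)+\bar u-\bar u\log\bar u .
\end{align*}
The best choice of $t$ is $0$. The terms of $U-H$ that contain $\bar u$ are strictly convex in $\bar u$. They are minimized at $u_*$, where they equal
\[
u_*+\log(1-u_*)+\delta\log\frac{\delta-u_*}{\delta\lambda}.
\]
The substitution $\vartheta=\beta^2/q^2$ gives the stated formula. An admissible $\vartheta$ exists exactly when $q^2<\varsigma^2/(4\lambda)$. The formula is already lower semicontinuous on $\{q>0\}$, and $I_0=\infty$ because $\partial f(0)=\{0\}$. \qed

\subsection{Proof of Theorem \ref{thm:l1}}

For soft thresholding, $u=\mathbf 1\{\theta\ne0\}$ almost surely. This forces $\bar\varphi=\alpha\tau$. Given $b$, the event $\theta=0$ has probability $1-Q(c_+)-Q(c_-)$. When $\theta=\pm x$ with $x>0$, we have $g=\pm(c_\pm+\alpha x/\beta)$. So these two branches contribute
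\[
\frac{\alpha e^{\xi_4}}{\sqrt{2\pi}\beta}\sum_\pm\int_0^\infty\exp\Big(-\frac{c_\pm^2}2-D_\pm x-\frac{\Omega x^2}2\Big)dx
\]
to $\E[e^{\xi\cdot V}\mid b]$. For $\Omega>0$ the total is $Z$, and for $\Omega<0$ it is infinite. By concavity, the boundary $\Omega=0$ does not affect the supremum.

In the training model, $qh=(1+\tau)v+y_k-a_k\cdot m$, and $u'$ is an independent Bernoulli variable with mean $\tau/(1+\tau)$. The mark gives the $\mathrm{kl}$ term. The other three targets amount to
\[
\E v^2=\beta^2,\qquad\E a_kv=\kappa t,\qquad\E(y_k-a_k\cdot m_*)v=\kappa t\cdot(m-m_*)+\alpha q^2-(1+\tau)\beta^2 .
\]
Under the exponential tilts, $v$ is Gaussian in each group, with a common variance and with a mean that is linear in $(a_k,y_k)$. Since $y_k-a_k\cdot m_*$ is orthogonal to $a_k$, the targets force the variance to be $W$. The conjugate is infinite if $W\le0$. Otherwise it is the relative entropy of the tilt, which is $\frac12\big(\E h^2-1-\log((1+\tau)^2W/q^2)\big)$. Under the tilt, $q^2\E h^2=\cR(m)-(1+\tau)^2\beta^2+2(1+\tau)\alpha q^2$. This proves the formula for $J$.

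If $\kappa=0$, then $m_0=m_*$ and $\beta_0=\varsigma$. The choice $t=0$ is optimal in $I_0$ because $\partial f(0)=[-\lambda,\lambda]$ is symmetric. \qed

\subsection{Proof of Corollary \ref{cor:bit}}

The error $E(\sign\hat w)$ is the displayed function of $\hat\varphi$, with $\kappa_n$ in place of $\kappa$. Replacing $\kappa_n$ by $\kappa$ changes it by $o(1)$ uniformly. By Cauchy--Schwarz and uniform integrability, there is a continuous function $\epsilon$ with $\epsilon(0)=0$ such that $|\hat\varphi_1|^2\le\hat\varphi_2\,\epsilon(\hat\varphi_2)$ always. The displayed function is continuous on the closed set defined by this inequality and $\hat\varphi_2\geq0$. So the claim follows from Theorem \ref{thm:main} by contraction. \qed

\section{DERIVATIONS BEHIND THE REMARKS}

\subsection{Remark \ref{rem:agh}}

Take $\ell_k(z)=(z-y_k)^2$ and put $R^2=q^2+\cR(m)$. The second half of \eqref{eq:fp} gives
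\[
\alpha=\frac2{1+2\tau}=\frac\beta R,\qquad\kappa t=\alpha\Sigma(m-m_*).
\]
Integration by parts in $b$ gives $\kappa m=-\tau t$. For $\kappa=0$ it follows that $m=m_*$ and $t=0$. For $\kappa>0$ it follows that $m$ and $t$ are parallel to $a_+-a_-$, which is an eigenvector of $\Sigma$.

Let $\kappa>0$. Put $\gamma=2a_+\cdot m$, $\varpi=(\frac\gamma2-1+2c)/\kappa$ and $\bar b=\frac12b\cdot(a_+-a_-)$. Then $b\cdot t=\alpha\varpi\bar b$. In \cite[Theorem 2]{AGH}, substitute $\sqrt n\beta$ for $\beta$, $1/(\sqrt nR)$ for $\tau$, and $f(\sigma\sqrt n\,\cdot)$ for $\lambda f_i$. Divide the objective by $n$ and expand the square in the Moreau envelope. In the limit it becomes
\[
\frac\beta{2R}\Big(1-\frac{\gamma^2}4\Big)+\frac{\beta R}2-\frac{\beta^2}4+\delta\,\E\min_\theta\Big\{f(\theta)+\frac{\beta\theta^2}{2R}-\beta g\theta+\frac{\beta\varpi}R\,\bar b\theta\Big\}.
\]
Its derivatives in $\gamma$, $R$ and $\beta$ vanish exactly when
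\[
\delta\E\bar b\theta=\frac{\kappa\gamma}2,\qquad R^2=\delta\E\theta^2+(1-c)\Big(\frac\gamma2-1\Big)^2+c\Big(\frac\gamma2+1\Big)^2,\qquad\delta\E g\theta=R-\frac\beta2 .
\]
All three follow from \eqref{eq:fp}. The error formula of \cite{AGH} then reads $Q(\gamma/(2q))=\cE(\sy_*)$.

\subsection{Remark \ref{rem:chi}}

As $\lambda\downarrow0$ we have $1-u_*\sim\lambda/(\delta-1)$, and the minimizer in Theorem \ref{thm:l2} satisfies $\vartheta\sim\lambda^2\delta q^2/((\delta-1)\varsigma^2)$. Substitution gives the stated limit. For comparison, let $|y|^2=n\varsigma^2$. The minimum-norm solution of $G\theta/\sqrt n=y$ has $|\theta|^2/n=y^T(GG^T)^{-1}y$. This is distributed as $n\varsigma^2$ divided by a chi-square variable with $d-n+1$ degrees of freedom, and Cram\'er's theorem gives the same rate.

\subsection{Remark \ref{rem:growth}}

With probability at least $e^{-Cn}$, we have $\sqrt n\,y_{k(i)}X_{i1}\ge1$ for all $i$ and $\|G\|\le C\sqrt n$. On this event $\theta=(n^{3/4},0,\dots,0)$ has objective value $o(n)$. So the minimizer has total logistic loss $o(n)$. This forces $|X\hat\theta|/\sqrt n\to\infty$, and hence $|\hat m|+\hat q\to\infty$. Thus $Y_n$ is not exponentially tight, whereas an LDP with a good rate in Euclidean space implies exponential tightness.

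\end{document}
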